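# Order Matters in Diffusion Draft Trees: Sharp Small-Step Limits for Node-Wise Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative diffusion samplers draft a tree of future states, evaluate it in one batch, and verify it node by node. In experiments on full trees, Rank-Aware Speculative Sampling (RASS) improves on Diffusion Greedy Rejection Sampling (D-GRS) by ignoring the order in which siblings were drafted. We determine how far any exact node-wise verifier can go as the number of steps $N$ tends to infinity. We assume a fixed, smooth, nondegenerate model, a delayed-target proposal, and trees of at most $B$ nodes whose shape is chosen before each round is drafted.

In this setting a long single chain takes order $N^{1/3}$ rounds, with an explicit constant. We prove that every order-blind verifier, including RASS and a symmetrized optimal list coupling, is no faster than the chain to leading order whenever $\log B=o(N^{2/3})$. Verifiers that use the order do better. For fixed $m$ and $N^{2m/3}\ll B\ll N^{2(m+1)/3}$, the best possible gain over the chain is exactly
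$$\frac{\Gamma(m+2/3)}{\Gamma(m)\Gamma(5/3)}=1,\ \frac53,\ \frac{20}{9},\ \frac{220}{81},\ \dots$$
This gain does not depend on the model, and D-GRS attains it on an explicit unbalanced tree. We also find the optimal gain for $\log N\ll\log B\ll\sqrt N\log N$. Once $\log B\gg\sqrt N\log N$, D-GRS finishes in one round with probability tending to one.

## 1 Introduction

A diffusion sampler calls a large network once per step, and each call waits for the previous one (Ho et al., 2020; Song et al., 2021). Speculative sampling shortens this sequence without changing the output law. It drafts future states from a cached network output and checks them in parallel (De Bortoli et al., 2025; Hu et al., 2025). Its cost is the number of rounds, and its resource is the number $B$ of states evaluated per round.

Reflection maximal coupling (RMC) spends this budget on one chain. Bullo et al. (2026a) spend it on a tree, and their verifier D-GRS tests the children of a node in drafting order. Bullo et al. (2026b) observe that the children are exchangeable. They introduce RASS, which selects a child by its likelihood-ratio rank, and report higher speedups than D-GRS on full trees. They also compute the optimal acceptance probability at a node. Two of the directions they leave open are closing the gap to this optimum and choosing the tree adaptively.

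We determine what a better verifier and a tree chosen anew for each round can achieve together, in the small-step limit. The answer reverses the comparison seen on full trees. A verifier that favors no child forces the drafter to prepare a continuation for each of them, so every branching costs at least a factor of two in budget. A verifier that almost always keeps the first child lets the drafter attach small subtrees to the others. That the predictability of the accepted index matters is known for language models (Kobus and Gündüz, 2025). For diffusions it leads to an exact law.

**Contributions.** All asymptotic results below concern a fixed, smooth, nondegenerate model, a delayed-target proposal with a fresh cache, tree shapes chosen before drafting, and $N\to\infty$ (Section 2).

(i) We prove a lower bound on the number of rounds for every exact node-wise verifier and every choice of trees (Theorem 4). In particular, no polynomial budget improves the order $N^{1/3}$ of the upper bound that Hu et al. (2025) proved for a chain.

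(ii) We construct model-independent trees on which D-GRS matches this bound, including its constant (Section 3). Between the critical budgets $N^{2m/3}$, the optimal gain is a universal staircase (Corollary 6).

(iii) We prove that order-blind verifiers gain nothing over a chain when $\log B=o(N^{2/3})$, and that this range is sharp for the class (Theorem 5). For example, at $B=\exp(N^{3/5})$, D-GRS needs one round, while RASS needs order $N^{1/3}$ rounds on every tree.

## 2 Background

**Notation.** We write $\Phi$ for the standard Gaussian CDF, $\Gamma$ for the Gamma function, $x\wedge y=\min\{x,y\}$, and $(x)_+=\max\{x,0\}$. Limits are taken as $N\to\infty$, and $x\ll y$ means $x/y\to0$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

**Standard diffusion sampling.** Let $\gamma=1/N$, $t_n=n\gamma$, and $Y_0\sim\mathcal N(0,I_d)$. The target chain has transitions
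$$Q_n(\cdot\mid y)=\mathcal N\big(y+\gamma a_{t_n}(y)+\gamma c_{t_n}h_{t_n}(y),\ \gamma g_{t_n}^2I_d\big).$$
Here $h$ is the expensive field (a score, denoiser or velocity), $a$ is the inexpensive part of the drift, and $c,g$ are scalar schedules. Put
$$H_n=h_{t_n}(Y_n),\qquad A_n=c_{t_n}\nabla h_{t_n}(Y_n).$$

**Assumption 1 (Smooth, nondegenerate model).** The dimension $d$ and the functions $a,h,c,g$ do not depend on $N$. The functions are continuously differentiable for $t\in[0,1]$ and $y\in\mathbb R^d$, with $c_t\ne0$ and $g_t>0$. The fields $a,h$ grow at most linearly in $y$, uniformly in $t$. Finally, $\nabla h_0(y)\neq0$ for almost every $y$.

One example is the reverse Ornstein–Uhlenbeck process of any compactly supported data law, stopped at a positive noise level, with $h$ the score.

**Speculative diffusion sampling.** We use the template of Bullo et al. (2026b, Algorithm 2). A round has three stages.

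(i) *Drafting.* The sampler chooses a rooted tree and a cached value $\bar h$. The tree may depend on the model and on all earlier rounds, but it is fixed before its states are drawn. The root holds the current state. The children of a node holding state $y$ at step $n$ are drawn independently from the *delayed-target proposal* $P_n(\cdot\mid y)$, which is $Q_n(\cdot\mid y)$ with $h_{t_n}(y)$ replaced by $\bar h$.

(ii) *Parallel evaluation.* One batched call evaluates $h$ on the tree. Our lower bounds only need the tree to have at most $B$ internal nodes, and our constructions have at most $B$ nodes in total. The results therefore hold under both budget conventions of Bullo et al. (2026b).

(iii) *Verification.* Starting at the root, the verifier either accepts a child as the next state and moves to it, or rejects and outputs a correction. The round ends at a rejection or a leaf.

Let $\mathcal F_n$ be the history before step $n$ is verified. It contains the completed rounds, the current tree shape and cache, and the children and coins of the nodes already verified. A sampler is *node-wise* if step $n$ uses only $\mathcal F_n$, the children of the current node and fresh coins, and if $Y_{n+1}\sim Q_n(\cdot\mid Y_n)$ given $\mathcal F_n$. RMC, D-GRS and RASS are node-wise. We write $R_N$ for the number of rounds needed to reach step $N$.

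**Assumption 2 (Fresh cache).** The cache of a round starting at step $n$ is *fresh* if $\|\bar h-H_n\|\le N^{-1/4}$. With probability tending to one, all caches are fresh.

This holds if $h$ is evaluated at each root. It also holds for the prefetching policies of Bullo et al. (2026b), as we show in Appendix B.

The normalized mean displacement and the total variation distance at step $n$ are
$$\delta_n=\sqrt\gamma\,\frac{|c_{t_n}|}{g_{t_n}}\,\|H_n-\bar h\|,\qquad p_n=2\Phi(\delta_n/2)-1=\frac{\delta_n}{\sqrt{2\pi}}+O(\delta_n^3).$$
The coupling inequality gives, for each fixed child $j$,
$$\Pr(\text{child }j\text{ is accepted}\mid\mathcal F_n)\le1-p_n.\tag{1}$$

**Order-blind verification.** A node-wise sampler is *order-blind* if the left side of (1) is the same for all children whenever $\delta_n>0$. RASS is order-blind, because it selects by rank among exchangeable children. Any rule becomes order-blind, with unchanged acceptance probability, if the children are first shuffled uniformly. This applies in particular to the optimal list coupling of Bullo et al. (2026b, Proposition 3).

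## 3 Limited-Discrepancy Draft Trees

We keep the D-GRS verifier and adapt the tree to the law of the index it accepts.

**The accepted index.** Consider a node with proposal $P$, target $Q$, displacement $\delta$ and total variation distance $p$. Let $\rho=dQ/dP$. Set $z_0=0$, $r_0=1$, and
$$z_k=z_{k-1}+r_{k-1},\qquad r_k=\mathbb E_P(\rho-z_k)_+.$$
D-GRS tests the children in order and accepts child $k$ with probability $1\wedge(\rho(\widehat Y_k)-z_{k-1})_+/r_{k-1}$. If all $K$ children fail, it samples from $(\rho-z_K)_+\,dP/r_K$. Its output has law $Q$ for every $K\ge1$ (Bullo et al., 2026a, Theorem 1).

**Proposition 1 (Law of the accepted index).** Let $J$ be the index that D-GRS accepts from an infinite list. Then $J<\infty$ almost surely and $\Pr(J>1)=p$. If $\delta\le1$, then $\mathbb E\log J\le3\delta$.

Thus D-GRS meets (1) with equality for the first child. When it leaves that child, it usually moves only a short way down the list.

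**The tree.** Identify a node with the word $(j_1,\dots,j_k)$ of child indices leading to it. Call a letter larger than one a *discrepancy*. For $\Theta\ge1$, let $\mathcal T(m,L,\Theta)$ consist of the words with
$$k\le L,\qquad\#\{i:j_i>1\}\le m-1,\qquad\prod_{i\le k}j_i\le\Theta^m.$$
This set is closed under taking prefixes and lowering letters, so it is an ordered tree. For $m=1$ it is a chain. For $m=2$ it is a spine with side chains attached along it.

**Proposition 2 (Size).** If $1\le m\le L+1$, then $\mathcal T(m,L,\Theta)$ has at most $\big(e\Theta^2(L+1)/m\big)^m$ nodes.

After $k$ steps with the same cache, $p_n$ is typically of order $\sqrt k/N$. This suggests the scales
$$\ell=(Nm)^{2/3},\qquad\lambda=\ell/m=(N^2/m)^{1/3}$$
for the time of the $m$-th discrepancy and the spacing between discrepancies. Given $N$, $B$ and $m$, we choose
$$\Theta=\Big(\frac{B^{1/m}}{e\lambda}\Big)^{1/3},\qquad L+1=\lfloor\Theta\ell\rfloor.\tag{2}$$
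Whenever Proposition 2 applies, this tree has at most $(e\Theta^3\lambda)^m=B$ nodes.

## 4 Theoretical Analysis

We first give a constraint on trees that holds for every $N$, $d$ and proposal. We then state the sharp round counts. All proofs are in Appendix C.

A sampler is *$(m,F)$-limited* if each step $n$ can be labeled *free* or *exposed* using $\mathcal F_n$, and each exposed step can be assigned an event in $\mathcal F_{n+1}$, called a *miss*, such that:

- **(L1)** a miss has probability at least $p_n$ given $\mathcal F_n$;
- **(L2)** all steps of a round after its $m$-th miss are free;
- **(L3)** given the history at its start, a round has at most $F$ free steps in expectation.

**Proposition 3 (What a budget can buy).**

(a) Every node-wise sampler with budget $B$ is $\big(m,(m+1)B^{1/(m+1)}\big)$-limited, for every $m\ge1$.

(b) Every order-blind sampler with budget $B$ is $\big(1,\log_2(B+1)\big)$-limited.

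For example, suppose $p_n=p$ at all steps. Far from the horizon, a long chain advances about $1/p$ steps per round. By (b), an order-blind tree advances at most $1/p+\log_2(B+1)$ steps on average. Its benefit is only additive.

To state the constants, let $W$ be a standard Brownian motion in $\mathbb R^d$. For a $d\times d$ matrix $A$, define
$$Z_A=\frac1{\sqrt{2\pi}}\int_0^1\|AW_u\|\,du,\qquad\kappa(A)=\frac1{\Gamma(5/3)\,\mathbb E\,Z_A^{-2/3}},\qquad\kappa(0)=0.$$
The function $\kappa$ is continuous and lies within absolute constant factors of $\|A\|_F^{2/3}$ (Lemma 7). Set
$$\mathcal C_N=\frac1N\sum_{n<N}\kappa(A_n),\qquad G_m=\frac{\Gamma(m+2/3)}{\Gamma(m)\,\Gamma(5/3)}.$$
The variable $\mathcal C_N$ depends only on the target trajectory, so its law is the same for all samplers. It converges in law to a finite, strictly positive limit (Appendix B).

**Theorem 4 (Optimal node-wise verification).** Let Assumptions 1 and 2 hold, and let $m=m_N$ be positive integers with $m=o(\sqrt N)$.

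(a) If $B^{1/(m+1)}\ll(N^2/m)^{1/3}$, then every node-wise sampler with budget $B$ satisfies
$$R_N\ge(1-o_P(1))\,\frac{\mathcal C_N\,N^{1/3}}{G_m}.$$

(b) If $B^{1/m}\gg(N^2/m)^{1/3}$, then D-GRS on the tree with parameters (2) satisfies
$$R_N\le(1+o_P(1))\,\frac{\mathcal C_N\,N^{1/3}}{G_m}.$$

(c) If $\log B\gg\sqrt N\log N$, then there is a tree with at most $B$ nodes, depending only on $(N,B)$, on which D-GRS satisfies $\Pr(R_N=1)\to1$.

**Theorem 5 (Order-blind verification).** Let Assumptions 1 and 2 hold.

(a) If $\log B\ll N^{2/3}$, then every order-blind sampler with budget $B$ satisfies
$$R_N\ge(1-o_P(1))\,\mathcal C_N\,N^{1/3}.$$

(b) Any maximal coupling on a chain of length $\gg N^{2/3}$ satisfies $R_N=(1+o_P(1))\,\mathcal C_NN^{1/3}$. This includes RMC, and RASS with one child per node.

(c) If $\log B\gg N^{2/3}$, then some order-blind sampler with budget $B$ satisfies $R_N=o_P(N^{1/3})$.

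Theorem 5(a) puts no upper limit on the acceptance probability at branching nodes. Hence closing the gap between RASS and the optimal list coupling cannot change the leading term in this range, as long as the rule stays order-blind. Neither lower bound uses independence between siblings. It is enough that each child has conditional law $P_n$.

## 5 Comparison at Matched Budgets

Define the *gain* of a sampler as $\mathcal C_NN^{1/3}/R_N$. By Theorem 5(b), this is asymptotically its speedup divided by that of RMC on a long chain.

**Corollary 6 (Optimal gains).** Under Assumptions 1 and 2, the optimal gains are as follows, up to factors $1+o_P(1)$. D-GRS attains the middle column, and a chain attains the right column.

| Budget | All node-wise samplers | Order-blind samplers |
|---|---|---|
| $N^{2/3}\ll B\ll N^{4/3}$ | $1$ | $1$ |
| $N^{4/3}\ll B\ll N^{2}$ | $5/3$ | $1$ |
| $N^{2}\ll B\ll N^{8/3}$ | $20/9$ | $1$ |
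| $N^{2m/3}\ll B\ll N^{2(m+1)/3}$, $m$ fixed | $G_m$ | $1$ |
| $\log N\ll\log B\ll\sqrt N\log N$ | $\dfrac1{\Gamma(5/3)}\Big(\dfrac{3\log B}{\log(N^2/\log B)}\Big)^{2/3}$ | $1$ |
| $\sqrt N\log N\ll\log B\ll N^{2/3}$ | $\mathcal C_NN^{1/3}$ (one round) | $1$ |

Except in the one-round regime, the optimal gain does not depend on the data, the dimension or the noise schedule. Extra budget within a stair gives nothing at leading order.

The table also gives a separation in budget. To reach a gain of $3/2$, D-GRS needs at most $N^{4/3+\epsilon}$ nodes, for any $\epsilon>0$. RASS needs $\exp(\Omega(N^{2/3}))$ nodes, however they are arranged.

## 6 Limitations

The sharp constants are limits for a fixed model and dimension. We give no convergence rate and report no experiments. Our results do not contradict the measurements of Bullo et al. (2026b), which use full trees and have short rounds. There, the additive term $\log_2(B+1)$ is far from negligible. Schedules with singular endpoints must be truncated to satisfy Assumption 1.

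The lower bounds do not cover block or whole-tree verification, other proposals, or trees whose shape depends on the states drafted in the same round. At a critical budget $B\asymp N^{2m/3}$ with $m\ge2$, we only show that the optimal gain lies between $G_{m-1}$ and $G_m$. We do not determine the constants at the other boundaries of the table either.

## 7 Conclusion and Future Work

In the small-step regime studied here, a higher acceptance probability is not enough to make a tree useful. The accepted index must also be predictable. D-GRS has this property and is asymptotically optimal on limited-discrepancy trees throughout the ranges of Corollary 6. Order-blind rules are no faster than a chain in those ranges.

At practical step sizes both acceptance and predictability matter. This suggests list couplings that keep the first child with probability $1-p$ and use ranks only to choose its replacement. The critical budgets, and limits in which $d$ grows with $N$, remain open.

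## Appendix A: Related Work

**Speculative diffusion sampling.** For a chain with step size at most $\eta$ and data covariance of trace at most $\beta d$, Hu et al. (2025) prove an upper bound of $O(N^{2/3}(\beta d\eta)^{1/3})$ expected rounds, without smoothness assumptions. On a fixed horizon this is $O(N^{1/3})$. Under our assumptions, we obtain the exact constant and a matching lower bound that extends to trees. Bullo et al. (2026a,b) characterize acceptance at a single node, whereas we optimize the total number of rounds. Block and sequence-level verification (Sun et al., 2025; Anari et al., 2025; Soen et al., 2026) consult later drafts before committing a step, and lie outside our class.

**Draft trees for language models.** Chen et al. (2024) optimize the tree for given position-dependent acceptance probabilities. Kobus and Gündüz (2025) connect this problem to Tunstall codes and show that the entropy of the accepted index governs the large-budget speedup. Their work is the closest antecedent of ours, and Proposition 3(b) is an entropy argument in that spirit.

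Pankratov and Alistarh (2025) and Pan (2026) prove rates proportional to $\log B$. Pan also shows that recursive rejection sampling on independent draft paths is first-order optimal among token-by-token verifiers, in a model with a fresh target distribution at each prefix. These rates are for a fixed discrete source. In our limit the per-step mismatch vanishes and follows a random walk that restarts in each round. A polynomial budget then pays for only boundedly many discrepancies, which produces the staircase.

**Techniques.** Greedy rejection sampling, and the use of $\mathbb E\log J$ to analyze it, are due to Harsha et al. (2010). Trees with few departures from a preferred child come from limited discrepancy search (Harvey and Ginsberg, 1995). Related trees are used in Metropolis–Hastings prefetching (Brockwell, 2006; Strid, 2010). Proposition 3(a) adapts the heavy-path argument of Sleator and Tarjan (1983). The coupling in Lemma 9 is a discrete form of the classical fact that a Brownian motion and a Poisson process in a common filtration are independent.

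## Appendix B: The Target Chain and the Cache

For any node-wise sampler,
$$Y_{n+1}=Y_n+\gamma a_{t_n}(Y_n)+\gamma c_{t_n}H_n+\sqrt\gamma\,g_{t_n}\xi_n,$$
where $\xi_n\sim\mathcal N(0,I_d)$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$.

We use the standard convergence of the Euler scheme for continuous, locally Lipschitz coefficients of linear growth (Stroock and Varadhan, 1979, Chapter 11). The linearly interpolated chain converges in law, in the uniform norm, to the solution of $d\mathsf Y_t=(a_t+c_th_t)(\mathsf Y_t)\,dt+g_t\,dW_t$. Consequently, for every $D=o(N)$,
$$\max_{n\le N}\|Y_n\|=O_P(1),\qquad\max_{|n-n'|\le D}\|Y_n-Y_{n'}\|=o_P(1).\tag{3}$$

By Lemma 7 and the continuous mapping theorem, $\mathcal C_N$ converges in law to $\int_0^1\kappa(c_t\nabla h_t(\mathsf Y_t))\,dt$. The integrand is continuous and almost surely positive at $t=0$. Hence both $\mathcal C_N$ and $1/\mathcal C_N$ are $O_P(1)$.

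**Prefetching satisfies Assumption 2.** Under the policies of Bullo et al. (2026b), the first cache is exact. The cache of a later round starting at step $n$ is an evaluation of $h$ at one of three points: $(t_n,Y_n)$, $(t_{n-1},Y_{n-1})$, or $(t_n,\widehat Y)$. Here $\widehat Y$ is the evaluated child of the last verified node that is nearest to $Y_n$.

Fix $b$ and suppose $\max_n\|Y_n\|\le b$. At each verified node, consider $\xi_n$ and the standardized noise of the first evaluated child, if there is one. By a union bound, all these vectors have norm at most $\log N$ with probability tending to one.

On this event, argue by induction over rounds. A fresh cache is bounded by a constant depending on $b$. So at the end of its round, both $Y_n$ and the first evaluated child lie within $O(\sqrt\gamma\log N)$ of $Y_{n-1}$. Each of the three points is therefore within $O(\sqrt\gamma\log N)$ of $(t_n,Y_n)$. Since $h$ is locally Lipschitz, the next cache is fresh for large $N$. Finally let $b\to\infty$, using (3).

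## Appendix C: Theoretical Analysis

### C.1 Proof of Proposition 1

If $\delta=0$, then $J=1$. Let $\delta>0$. Since
$$\mathbb E_P\big[(\rho-z_{k-1})_+\wedge r_{k-1}\big]=r_{k-1}-r_k,$$
induction gives $\Pr(J>k)=r_k$. In particular, $r_k$ is nonincreasing. As $z_1=1$, we have $r_1=p\le\delta$.

For $k\ge2$, we have $z_k-1=r_1+\dots+r_{k-1}\ge(k-1)r_k>0$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ gives
$$r_k\le\frac{\mathbb E_P(\rho-1)^2}{4(z_k-1)}\le\frac{e^{\delta^2}-1}{4(k-1)r_k}.$$
Thus $r_k\to0$. If $\delta\le1$, then $e^{\delta^2}-1\le2\delta^2$, so $r_k\le\delta/\sqrt k$ for every $k\ge1$. Therefore
$$\mathbb E\log J=\sum_{k\ge1}r_k\log(1+1/k)\le\delta\sum_{k\ge1}k^{-3/2}\le3\delta.\qquad\square$$

### C.2 Proof of Proposition 2

Consider words with exactly $r$ discrepancies. Their length and the positions of the discrepancies can be chosen in $\sum_{k\le L}\binom kr=\binom{L+1}{r+1}$ ways. The number of choices for the values of the discrepancies is at most
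$$\sum_{j_1,\dots,j_r\ge2}\Big(\frac{\Theta^m}{j_1\cdots j_r}\Big)^2=\Theta^{2m}\Big(\frac{\pi^2}6-1\Big)^r\le\Theta^{2m}.$$
Now sum over $r\le m-1$ and use $\sum_{i\le m}\binom{L+1}{i}\le(e(L+1)/m)^m$. $\square$

### C.3 Proof of Proposition 3

Let $s(u)$ be the number of internal nodes in the subtree rooted at $u$.

**(a)** Put $\Lambda=B^{1/(m+1)}$. An internal node has *level* $0$ if $s(u)\le\Lambda$. It has level $j\in\{1,\dots,m\}$ if $\Lambda^j<s(u)\le\Lambda^{j+1}$. Levels do not increase along a path. Call the step at $u$ free if $u$ has level $0$ or has at least two children of its own level.

At an exposed step, at most one child has the level of $u$. Let a miss be the event that no such child is accepted. Then (L1) follows from (1). A miss ends the round or lowers the level. So a round that survives $m$ misses is at level $0$, which proves (L2).

A path contains at most $\Lambda$ nodes of level $0$. For $j\ge1$, each free node of level $j$ on the path has a child of level $j$ off the path. The subtrees of these children are disjoint, and each has more than $\Lambda^j$ internal nodes. They all lie below the first node of level $j$ on the path, whose subtree has at most $\Lambda^{j+1}$ internal nodes. There are therefore at most $\Lambda$ of them. Summing over levels gives (L3) with $F=(m+1)\Lambda$.

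**(b)** Call a step free if its node has at least two children and $\delta_n>0$. Let a miss be a rejection. At an exposed step there is a single child or $p_n=0$, so (L1) holds. A rejection ends the round, so (L2) holds with $m=1$.

Let $\Psi=\log_2(1+s(u))$ at the current node $u$, and let $\Psi=0$ after a rejection. Within a round, $\Psi$ is nonnegative and nonincreasing. At a free step with children $v_1,\dots,v_K$, each child is accepted with probability at most $1/K$. By concavity, the expected next value of $\Psi$ is at most
$$\frac1K\sum_{j=1}^K\log_2(1+s(v_j))\le\log_2\Big(1+\frac{s(u)-1}K\Big)\le\Psi-1.$$
The expected number of free steps is thus at most the initial value of $\Psi$, which is at most $\log_2(B+1)$. $\square$

### C.4 The Length of One Round

**Lemma 7.** The function $\kappa$ is continuous. For $A\ne0$, the ratio $\kappa(A)/\|A\|_F^{2/3}$ lies between two positive absolute constants.

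*Proof.* By homogeneity, assume $\|A\|_F=1$. Then $\mathbb EZ_A\le1$, so Jensen's inequality gives $\mathbb EZ_A^{-2/3}\ge1$.

By the singular value decomposition, $\|AW_u\|^2/u$ is a convex combination of squared standard Gaussians. For $0<q<1$ and $\zeta\sim\mathcal N(0,1)$, two applications of Jensen's inequality give
$$\mathbb E\Big(\int_0^1\|AW_u\|\,du\Big)^{-q}\le\int_0^1\mathbb E\|AW_u\|^{-q}\,du\le\mathbb E|\zeta|^{-q}\int_0^1u^{-q/2}\,du<\infty.$$
Taking $q=2/3$ completes the two-sided bound, which implies continuity at $0$. Taking $q=5/6$ shows that the variables $Z_A^{-2/3}$ are uniformly integrable, which implies continuity elsewhere. $\square$

**Conventions.** Let $m=o(\sqrt N)$. Then $N^{2/3}\le\ell=o(N)$, $\lambda\to\infty$, and
$$\lambda\delta_n=\frac{|c_{t_n}|}{g_{t_n}}\cdot\frac{\|H_n-\bar h\|}{\sqrt{\gamma\ell}}.\tag{4}$$

Our claims can be checked along subsequences, so we may assume that $m$ is constant or tends to infinity. If $m$ is constant, let $mX\sim\mathrm{Gamma}(m,1)$ be independent of $W$. Otherwise let $X=1$. In both cases,
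$$\mu:=\frac{\mathbb EX^{2/3}}{\Gamma(5/3)}=\lim\frac{G_m}{m^{2/3}},\qquad\text{so}\qquad\mu\gamma\ell\sim\frac{G_m}{N^{1/3}}.\tag{5}$$

For a fixed $M\ge1$, define
$$D=\lceil M\ell\rceil,\qquad f_M(A)=\mathbb E\big[(X/Z_A)^{2/3}\wedge M\big],\qquad\kappa_M(A)=\frac\mu{f_M(A)},$$
with $f_M(0)=M$. The function $f_M$ is positive and continuous. As $M\to\infty$, $\kappa_M$ decreases to $\kappa$. By Dini's theorem, the convergence is uniform on compact sets.

Fix also a radius $b$. A round starting at step $n$ is *regular* if $\|Y_n\|\le b$ and its cache is fresh. Extend the coefficients smoothly a little beyond $t=1$, so that the target chain is defined up to step $N+D$.

**Lemma 8 (Linearization).** Let $S_k=\xi_n+\dots+\xi_{n+k-1}$. Given $\mathcal F_n$, and uniformly over $n<N$ and $\|Y_n\|\le b$,
$$\max_{k\le D}\big\|H_{n+k}-H_n-\sqrt\gamma\,g_{t_n}\nabla h_{t_n}(Y_n)S_k\big\|=o_P(\sqrt{\gamma\ell}).$$

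*Proof.* For $k\le D$, up to and including the first exit from the ball of radius $b+1$,
$$Y_{n+k}-Y_n=\sqrt\gamma\,g_{t_n}S_k+\sqrt\gamma\sum_{j<k}(g_{t_{n+j}}-g_{t_n})\xi_{n+j}+O(\gamma D).$$
By Doob's inequality, the maxima of the first two terms are $O_P(\sqrt{\gamma\ell})$ and $o_P(\sqrt{\gamma\ell})$. Also $\gamma D=o(\sqrt{\gamma\ell})$, since $\gamma\ell\to0$. In particular, the probability of an exit within $D$ steps tends to zero. The claim now follows from a first-order Taylor expansion of $h$, whose derivatives are bounded and uniformly continuous on the ball. $\square$

**The local setting.** For the next two lemmas, fix for each $N$ a history at which a regular round starts, say at step $n$, and condition on it. Assume that $A_n\to A$. Since $A_n$ lies in a compact set, estimates proved along all such sequences hold uniformly over regular rounds.

Relabel steps $n,\dots,n+D-1$ as $k=0,\dots,D-1$. If the round ends earlier, continue the target chain with fresh noise, and keep computing $\delta_k$ and $p_k$ with the same cache. We have $N^{-1/4}=o(\sqrt{\gamma\ell})$, so Lemma 8 and (4) give
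$$\lambda\max_{k<D}\delta_k=O_P(1),\qquad\max_{k<D}\Big|\lambda p_k-\frac{\|AS_k\|}{\sqrt{2\pi\ell}}\Big|=o_P(1).\tag{6}$$

Call variables $I_k\in\{0,1\}$ *marks* if there is a filtration $(\mathcal G_k)$ with the following properties:

- $p_k$ is $\mathcal G_k$-measurable, and $(\xi_k,I_k)$ is $\mathcal G_{k+1}$-measurable;
- $\xi_k$ is independent of $\mathcal G_k$;
- $\Pr(I_k=1\mid\mathcal G_k)=p_k$.

Let $T_j$ be the least $k\le D$ with $I_0+\dots+I_{k-1}\ge j$, or $\infty$ if there is none. The verifier can correlate $I_k$ with $\xi_k$, and $\xi_k$ affects all later values of $p$. The next lemma shows that this freedom has no effect in the limit.

**Lemma 9 (Waiting time).** For any marks and any integers $m'$ with $m'/m\to1$,
$$\mathbb E[T_{m'}\wedge D]/\ell\to f_M(A).$$

*Proof.* We first decouple the marks from the noise. Given $\mathcal G_k$, let $\pi_i$ be the law of $\xi_k$ on $\{I_k=i\}$. Since $(1-p_k)\pi_0+p_k\pi_1=\mathcal N(0,I_d)$, the law $\pi_0$ is within total variation $p_k$ of the standard Gaussian. Use fresh randomness and a maximal coupling to draw $\xi_k'$ that is standard Gaussian given $(\mathcal G_k,I_k)$. Then
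$$\Pr(\xi_k'\ne\xi_k\mid\mathcal G_k)\le2p_k.$$
With separate randomness, draw $U_k$ uniformly from $[0,p_k]$ if $I_k=1$, and from $(p_k,1]$ otherwise.

Add these variables to $\mathcal G_{k+1}$. Given the enlarged past, $(\xi_k',U_k)$ has law $\mathcal N(0,I_d)\otimes\mathcal U(0,1)$. Hence $(\xi_k')$ and $(U_k)$ are independent i.i.d. sequences, and $I_k=\mathbf 1\{U_k\le p_k\}$.

Let $S_k'=\sum_{j<k}\xi_j'$. Then $S_k-S_k'$ is a martingale. By Cauchy–Schwarz, for a constant $C_d$ depending only on $d$,
$$\mathbb E\|\xi_k-\xi_k'\|^2\le C_d\,\big(\mathbb E\max_{j<D}p_j\big)^{1/2}.$$
The right side tends to zero by (6) and bounded convergence. Doob's inequality gives $\max_{k\le D}\|S_k-S_k'\|=o_P(\sqrt\ell)$. So (6) also holds with $S'$ in place of $S$.

There is therefore a deterministic $\epsilon_N\to0$ such that, with probability tending to one, $p_k^-\le p_k\le p_k^+$ for all $k<D$. Here
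$$p_k^\pm=\frac1\lambda\Big(\frac{\|AS_k'\|}{\sqrt{2\pi\ell}}\pm\epsilon_N\Big),\quad\text{clipped to }[0,1].$$

Fix $u\in(0,M)$. The event $\{T_{m'}>u\ell\}$ says that fewer than $m'$ marks occur at steps $k<\lfloor u\ell\rfloor$. With probability tending to one, this count lies between
$$\Sigma^\pm=\sum_{k<\lfloor u\ell\rfloor}\mathbf 1\{U_k\le p_k^\pm\}.$$
Given $(\xi_k')$, each $\Sigma^\pm$ is a sum of independent Bernoulli variables. Denote its conditional mean by $\nu^\pm$. Since $m\lambda=\ell$, Donsker's theorem and Brownian scaling give
$$\frac{\nu^\pm}m\ \Rightarrow\ \frac1{\sqrt{2\pi}}\int_0^u\|AW_v\|\,dv\ \overset d=\ u^{3/2}Z_A.$$

Suppose $m$ is constant, so that eventually $m'=m$. By Le Cam's inequality, $\Sigma^\pm$ is conditionally within total variation $\sum_k(p_k^\pm)^2=o_P(1)$ of $\mathrm{Poisson}(\nu^\pm)$. Moreover, $\Pr(\mathrm{Poisson}(x)<m)=\Pr(mX>x)$.

Suppose instead that $m\to\infty$. Then Chebyshev's inequality gives $(\Sigma^\pm-\nu^\pm)/m=o_P(1)$.

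In both cases, for all but countably many $u$,
$$\Pr(T_{m'}>u\ell)\to\Pr(X>u^{3/2}Z_A).$$
Integrating over $u\in(0,M)$ proves the lemma. $\square$

**Lemma 10 (One round).** Let $\tau$ be the number of steps in a round starting at step $n$. The following hold uniformly over regular rounds.

(a) If the sampler is $(m,F)$-limited with $F=o(\ell)$, then $\mathbb E[\tau\wedge D\mid\mathcal F_n]\le(f_M(A_n)+o(1))\,\ell$.

(b) Suppose the sampler is D-GRS on $\mathcal T(m,L,\Theta)$, not truncated at the horizon, with $\Theta\to\infty$ and $L\gg\ell$. Then $\mathbb E[\tau\wedge D\mid\mathcal F_n]\ge(f_M(A_n)-o(1))\,\ell$.

*Proof of (a).* At an exposed step, thin the miss with a fresh coin to obtain a mark of conditional probability exactly $p_k$. This is possible by (L1). At free steps, and after the round has ended, draw the mark with a fresh coin of bias $p_k$.

For fixed $\theta$, the expected number of marks at free steps with $p_k\le\theta/\lambda$ is at most $F\theta/\lambda=o(m)$. Together with (6), this shows that the number of marks at free steps $k<D$ is $o_P(m)$. Choose deterministic integers $m'\ge m$ with $m'/m\to1$ such that this number is at most $m'-m$ with probability tending to one.

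On that event, suppose $T_{m'}<\tau\wedge D$. At least $m$ of the first $m'$ marks are misses, so by (L2) all remaining steps of the round are free. Using (L3),
$$\mathbb E[\tau\wedge D]\le\mathbb E[T_{m'}\wedge D]+F+o(D).$$
Lemma 9 finishes the proof.

*Proof of (b).* For the analysis only, extend the children of each visited node to an infinite i.i.d. list. Let $J_k$ be the index D-GRS would accept from it. The actual verifier accepts child $J_k$ if that child exists, and rejects otherwise. Put $I_k=\mathbf 1\{J_k>1\}$ during the round, and use fresh coins afterwards. These are marks by Proposition 1.

Suppose $\tau<T_m\wedge D$. For large $N$, the word $(J_0,\dots,J_{\tau-1})$ has length less than $L$, and it has fewer than $m$ discrepancies. If it belonged to the tree, the round would have continued. So it violates the product constraint, which means $\sum_{k<\tau}\log J_k>m\log\Theta$.

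Fix $\theta$, and apply Proposition 1 and Markov's inequality to the steps with $\delta_k\le\theta/\lambda$. For large $N$ this gives
$$\Pr(\tau<T_m\wedge D)\le\Pr\Big(\lambda\max_{k<D}\delta_k>\theta\Big)+\frac{3D\theta}{\lambda m\log\Theta}.$$
The last term tends to zero, because $D/(\lambda m)\to M$. Letting $\theta\to\infty$ and using (6), the left side tends to zero. Hence $\mathbb E[\tau\wedge D]\ge\mathbb E[T_m\wedge D]-o(D)$, and Lemma 9 applies. $\square$

### C.5 Counting Rounds

Let $\Omega_N$ be the event that $\max_{n\le N}\|Y_n\|\le b$ and all caches are fresh. By (3) and Assumption 2, $\limsup_N\Pr(\Omega_N^c)\to0$ as $b\to\infty$. Define
$$\bar\kappa=\sup_{t\in[0,1],\,\|y\|\le b}\kappa_1\big(c_t\nabla h_t(y)\big),\qquad R^\circ=\Big\lceil\frac{\bar\kappa+1}{\mu\gamma\ell}\Big\rceil.$$
The number $R^\circ$ is of order $N/\ell$, tends to infinity, and does not depend on $M$.

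Call the first $D$ steps of a round *early* and the others *late*. Lemma 10 controls only early steps. The next lemma shows that a sampler cannot profit from rare, very long rounds.

**Lemma 11 (Late steps).** If the sampler is $(m,F)$-limited with $F=o(\ell)$, then
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \mathbb E\Big[\mathbf 1_{\Omega_N\cap\{R_N\le R^\circ\}}\ \gamma\sum_{n\text{ late}}\kappa(A_n)\Big]=0.$$

*Proof.* Fix $\eta,\theta>0$. Constants $C$ may depend on the model and on $b$, but not on $M,\eta,\theta$. On the event in the statement, $\kappa(A_n)\le\bar\kappa$, and every late step belongs to one of four classes.

1. *Steps with $\|A_n\|_{\rm op}<\eta$.* By Lemma 7, they contribute at most $C\eta^{2/3}$.

2. *Free steps in the first $R^\circ$ rounds.* By (L3), their expected number is at most $R^\circ F=o(N)$.

3. *Exposed steps with $p_n\ge\theta/\lambda$ in the first $R^\circ$ rounds.* These rounds contain at most $mR^\circ$ misses by (L2). By (L1), the expected number of such steps is at most $mR^\circ\lambda/\theta\le CN/\theta$.

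4. *Late steps with $\|A_n\|_{\rm op}\ge\eta$ and $p_n<\theta/\lambda$.* For large $N$, (4) gives $\|H_n-\bar h\|\le C\theta\sqrt{\gamma\ell}$ at these steps.

To count the fourth class, cut the late steps of each round into consecutive segments of $D$ steps, the last possibly shorter. A round of length $\tau$ gives $\lceil\tau/D\rceil-1\le\tau/D$ segments. So there are at most $N/D$ segments in total. Let $x_j$ be the number of class-4 steps in segment $j$.

Two such steps $n<n'$ in one segment share a cache. Hence
$$n'-n\le D,\quad\|Y_n\|\le b,\quad\|A_n\|_{\rm op}\ge\eta,\quad\|H_{n'}-H_n\|\le C\theta\sqrt{\gamma\ell}.\tag{7}$$
Let $\Pi$ count all pairs $n<n'<N$ satisfying (7). This count depends only on the target chain. By Lemma 8, a pair at distance $k$ satisfies (7) with probability at most
$$\sup_{\|A\|_{\rm op}\ge\eta}\Pr\big(\|AS_k\|\le C\theta\sqrt\ell\big)+o(1)\le\frac{C\theta}\eta\sqrt{\frac\ell k}+o(1),$$
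uniformly in the pair. The last inequality follows by projecting on a top singular direction. Summing over pairs gives
$$\mathbb E\Pi\le ND\Big(\frac{C\theta}{\eta\sqrt M}+o(1)\Big).$$
By Cauchy–Schwarz,
$$\Big(\sum_jx_j\Big)^2\le\frac ND\sum_jx_j^2\le\frac ND(N+2\Pi).$$
So the fourth class contributes at most $C(\theta/\eta)^{1/2}M^{-1/4}+o(1)$.

Altogether, the limit superior in $N$ is at most
$$C\big(\eta^{2/3}+\theta^{-1}+(\theta/\eta)^{1/2}M^{-1/4}\big).$$
Let $M\to\infty$, then $\theta\to\infty$ and $\eta\to0$. $\square$

**Proposition 12 (From one round to all rounds).**

(a) If the sampler is $(m,F)$-limited with $F=o(\ell)$, then $R_N\ge(1-o_P(1))\,\mathcal C_NN^{1/3}/G_m$.

(b) If the conclusion of Lemma 10(b) holds for all $b$ and $M$, then $R_N\le(1+o_P(1))\,\mathcal C_NN^{1/3}/G_m$.

*Proof.* By (5), and since $1/\mathcal C_N=O_P(1)$, it suffices to compare $\mu\gamma\ell R_N$ with $\mathcal C_N$ up to an additive $o_P(1)$. In (b), we let the last round run past the horizon for up to $D$ steps. This changes neither $R_N$ nor $Y_0,\dots,Y_N$.

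Let round $i$ start at step $n_i$ and have length $\tau_i$. If it exists and is regular, put
$$V_i=\kappa_M(A_{n_i})\,\frac{\tau_i\wedge D}\ell.$$
Otherwise put $V_i=\mu$. These variables are uniformly bounded. Given the history at the start of round $i$, Lemma 10 shows that the mean of $V_i$ is at most $\mu+o(1)$ in case (a), and at least $\mu-o(1)$ in case (b).

Subtract these conditional means. By Doob's inequality, the resulting martingale has maximum absolute value $O_P(\sqrt{R^\circ})=o_P(N/\ell)$ over its first $R^\circ$ terms.

Let $R'=R_N\wedge R^\circ$, and let $\mathcal E$ be the set of early steps $n<N$ in the first $R'$ rounds. On $\Omega_N$ all rounds are regular. Uniform continuity, (3) and $D=o(N)$ then give
$$\gamma\sum_{n\in\mathcal E}\kappa_M(A_n)=\gamma\ell\sum_{i\le R'}V_i+o_P(1).$$
Hence, on $\Omega_N$,
$$\gamma\sum_{n\in\mathcal E}\kappa_M(A_n)\ \begin{cases}\le\mu\gamma\ell R'+o_P(1)&\text{in case (a),}\\ \ge\mu\gamma\ell R'-o_P(1)&\text{in case (b).}\end{cases}\tag{8}$$

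*Case (a).* Work on $\Omega_N$. If $R_N>R^\circ$, then $\mu\gamma\ell R_N>\bar\kappa\ge\mathcal C_N$. Otherwise $R'=R_N$, and (8) with $\kappa\le\kappa_M$ gives
$$\mathcal C_N\le\mu\gamma\ell R_N+\gamma\sum_{n\text{ late}}\kappa(A_n)+o_P(1).$$
Apply Markov's inequality and Lemma 11 to the sum. Let $N\to\infty$, then $M\to\infty$, then $b\to\infty$.

*Case (b).* On $\Omega_N$, (8) gives
$$\mu\gamma\ell R'\le\gamma\sum_{n<N}\kappa_M(A_n)+o_P(1).$$
The right side is at most $\bar\kappa+o_P(1)$, while $\mu\gamma\ell R^\circ\ge\bar\kappa+1$. So $R'=R_N$ on $\Omega_N$, outside an event of vanishing probability. The right side is also at most $\mathcal C_N+\sup(\kappa_M-\kappa)+o_P(1)$, where the supremum is over a compact set determined by $b$. Let $N\to\infty$, then $M\to\infty$, then $b\to\infty$. $\square$

### C.6 Proof of Theorem 4

**(a)** By Proposition 3(a), the sampler is $(m,F)$-limited with
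$$F=(m+1)B^{1/(m+1)}=o(m\lambda)=o(\ell).$$
Apply Proposition 12(a).

**(b)** The parameters (2) satisfy $\Theta\to\infty$ and $L\gg\ell$. The tree fits the budget by Proposition 2. Apply Lemma 10(b) and Proposition 12(b).

**(c)** Use the tree $\mathcal T(m_0,N,e)$, where
$$m_0=N\wedge\Big\lfloor\frac{\log B}{\log(e^3(N+1))}\Big\rfloor\gg\sqrt N.$$
It fits the budget by Proposition 2. By (3) and Assumption 2, the maximum of $\sqrt N\delta_n$ over the first round is $O_P(1)$.

Fix $\theta$, define $J_n$ as in Lemma 10(b), and consider the steps of the first round with $\delta_n\le\theta/\sqrt N$. By Proposition 1, they contain at most $\theta\sqrt N$ discrepancies in expectation. The expected sum of $\log J_n$ over them is at most $3\theta\sqrt N$. Both bounds are $o(m_0)$. Apply Markov's inequality and let $\theta\to\infty$. With probability tending to one, the word of indices stays in the tree for all $N$ steps, so $R_N=1$. $\square$

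### C.7 Proof of Theorem 5

**(a)** Take $m=1$, so that $\ell=N^{2/3}$ and $G_1=1$. By Proposition 3(b), the sampler is $(1,o(\ell))$-limited. Apply Proposition 12(a).

**(b)** A chain is $(1,0)$-limited, which gives the lower bound. For a maximal coupling, the rejection indicators are marks, continued by fresh coins after the round. For large $N$, an untruncated round has $\tau\wedge D=T_1\wedge D$. Lemma 9 therefore gives the conclusion of Lemma 10(b), and Proposition 12(b) gives the upper bound.

**(c)** Let $L+1=\lfloor\Theta\ell\rfloor$ and $K=\lfloor\Theta^m\rfloor$. Let $m$ and $\Theta$ tend to infinity so slowly that $m=o(\sqrt N)$ and
$$(L+1)\log K\le N^{2/3}m^{5/3}\,\Theta\log\Theta\le\log B.$$
Then the full $K$-ary tree of depth $L$ fits the budget. Run D-GRS on it, shuffling the children uniformly at every node. This sampler is order-blind.

Let $J_k$ be the accepted position in the shuffled list, extended as in Lemma 10(b). The round continues as long as the word of these positions lies in $\mathcal T(m,L,\Theta)$ and is shorter than $L$. So the proof of Lemma 10(b) applies unchanged. Proposition 12(b) gives $R_N=O_P(N^{1/3}/G_m)$, and $G_m\to\infty$. $\square$

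### C.8 Proof of Corollary 6

The right column is Theorem 5(a,b). The rows with fixed $m$ are Theorem 4(a,b), and the last row is Theorem 4(c).

For the remaining row, put
$$m^*=\frac{3\log B}{\log(N^2/\log B)}.$$
Then $1\ll m^*\ll\sqrt N$ and $\log B/m^*\asymp\log N$. For any $m\sim m^*$,
$$\log\lambda=\tfrac13\log(N^2/m)=\frac{\log B}{m^*}+O(\log\log N).$$
Let $\epsilon=(\log N)^{-1/2}$. Then $m=\lfloor(1+\epsilon)m^*\rfloor$ satisfies the hypothesis of Theorem 4(a), and $m=\lfloor(1-\epsilon)m^*\rfloor$ satisfies that of Theorem 4(b). For both choices, $G_m\sim(m^*)^{2/3}/\Gamma(5/3)$. $\square$
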